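\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\eps}{\varepsilon}

\title{Exact Oracle Complexity of Convex Programming Problems with an Inexact $(\delta,\phi,V)$--Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Titov, Stonyakin, Alkousa, Ablaev and Gasnikov generalized relative Lipschitz continuity to the $(\delta,\phi,V)$--model and proposed switching subgradient schemes for it. We find the dimension-free oracle complexity of this class, in the worst case over the reference function, for methods that return a queried point. The answer is exact when the objective and the constraint have the same $\phi$, and is within a factor of two otherwise. The lower bound holds for randomized methods that know the reference function. For a common convex $\phi$ and accuracy $\eps>\delta>0$, no method saves as many as $\eps/\delta$ calls over the switching scheme. In the relatively Lipschitz case no call can be saved. The Euclidean setting can be easier by an arbitrarily large factor, whereas multiples of the entropy are asymptotically the worst case. We also find the minimax regret of the online problem without functional constraints, up to a factor of three.
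\end{abstract}

\section*{Introduction}

Many non-smooth convex functions have no useful Lipschitz constant, but their decrease can be controlled by the Bregman divergence
$$
V_d(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle
$$
of a convex \emph{reference function} $d$. The basic condition of this kind is relative Lipschitz continuity \cite{Lu}, that is, $\langle\nabla f(x),x-y\rangle\le M\sqrt{2V_d(y,x)}$. The $(\delta,\phi,V)$--model of \cite{Titov} allows an arbitrary increasing function $\phi$ and an error $\delta$. For subgradients it reads
\begin{equation}\label{intro}
\langle\nabla f(x),x-y\rangle\le\phi^{-1}(V_d(y,x))+\delta .
\end{equation}
The case of linear $\phi$ later became a part of the definition of $(\alpha,L,\delta)$--relative smoothness \cite{Adaptive}.

The methods of \cite{Titov} switch between the objective and the constraint, as in \cite{Polyak,Bay}. Suppose that both have the same convex $\phi$ and that $d(x^*)\le\Theta_0^2$. With the best step-size, Algorithm~1 of \cite{Titov} reaches total accuracy $\eps>\delta$ after
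\begin{equation}\label{old}
\left\lceil\Theta_0^2/\phi(\eps-\delta)\right\rceil
\end{equation}
iterations. Its optimality is discussed there only for quadratic $\phi$, in the sense of the order of the estimate.

The classical lower bounds for non-smooth problems \cite{NY} concern functions that are Lipschitz in a norm. The exact constant in the Euclidean case is due to Drori and Teboulle \cite{DT}. Lower bounds are also known for relatively smooth problems and Bregman gradient methods \cite{Dragomir}, and for a different generalization of the Lipschitz condition \cite{KM}. We know of none that matches \eqref{old} for general $\phi$.

When $\phi$ grows more slowly than $t^2$, there is a reason to expect that \eqref{old} is far from optimal. Take $\phi(t)=t$ and $\eps\gg\delta$. Applying \eqref{intro} along a segment shows that $f$ can decrease by $\eps$ only over a divergence of order at least $\eps^2/\delta$. This suggests $\delta\Theta_0^2/\eps^2$ iterations instead of $\Theta_0^2/\eps$, and in the Euclidean setting that is the right answer. We show that for general $d$ the stronger estimate can be used \emph{only once}: it is subtracted from $\Theta_0^2$, and the progress per call does not improve.

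Our hard function starts from a maximum of slightly shifted coordinates, a device that goes back to Nemirovski \cite{Nem}. The new element is one more affine piece, which depends on all the hidden coordinates at once. It covers each of the other pieces as soon as that piece has decreased a little. The reference function then needs much less curvature. To keep the dimension polynomial we use the well-known fact that graphs of polynomials over a finite field are almost disjoint \cite{KS,NW}.

The paper has five main sections. Section~\ref{s1} introduces the characteristics of the model and states the main theorem. Sections~\ref{s2} and~\ref{s3} prove the upper and the lower bound. Section~\ref{s4} treats the Euclidean and entropy reference functions, and Section~\ref{s5} the online problem.

Our results are the following.
\begin{itemize}
\item For a common $\phi$, convex or not, and $\eps>\delta$, the worst-case number of calls needed to query an $\eps$--solution is exactly
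$$
1+\max\left\{0,\left\lceil\frac{\Theta_0^2-\Omega(\eps)}{\Phi(\eps)}\right\rceil\right\}.
$$
Here $\Phi$ is explicit, and $\Omega$ is the value of a one-dimensional extremal problem, for which we give explicit bounds within a factor of two. No dimension-free method reaches an accuracy $\eps\le\delta$.
\item For a common $\phi$ we find the exact complexity for the Euclidean reference function, and its asymptotics as $\Theta_0\to\infty$ for multiples of the entropy.
\item For online problems without functional constraints we find the minimax regret, up to a factor of three, under two kinds of feedback. For suitable $\delta$ and $\Theta_0$ depending on the horizon $N$, it is linear in $N$ with subgradients and $O(\sqrt N)$ with full information.
\end{itemize}

\section{Inexact Model and Its Oracle Complexity}\label{s1}

Let $Q\subset\mathbb R^n$ be convex and compact, and let $d\ge0$ be convex and continuously differentiable on $Q$. We write $V=V_d$, and $V_w$ for the divergence of any other function $w$. For convex $f,g:Q\to\mathbb R$ consider the problem
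\begin{equation}\label{problem}
f(x)\to\min_{x\in Q,\ g(x)\le0},
\end{equation}
which is assumed to have a solution $x^*$ with $d(x^*)\le\Theta_0^2$, where $\Theta_0>0$. A point $x\in Q$ is an \emph{$\eps$--solution} if $f(x)-f(x^*)\le\eps$ and $g(x)\le\eps$. Thus our $\eps$ corresponds to $\eps+\delta$ in \cite{Titov}.

\begin{definition}[cf.\ \cite{Titov}]
Let $\delta\ge0$ and let $\phi$ be an increasing bijection of $[0,\infty)$. A convex function $F:Q\to\mathbb R$ admits the $(\delta,\phi,V)$--model if for each $x\in Q$ there is a continuous convex function $\psi(\cdot,x)$ such that $\psi(x,x)=0$ and, for all $y\in Q$,
\begin{equation}\label{model}
F(x)+\psi(y,x)\le F(y),\qquad -\psi(y,x)\le\phi^{-1}(V(y,x))+\delta .
\end{equation}
\end{definition}

Put $\rho(s)=\phi(\max\{s-\delta,0\})$ for $s\in\mathbb R$. The second inequality in \eqref{model} means that $V(y,x)\ge\rho(-\psi(y,x))$. Throughout we assume
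$$
c_0:=\limsup_{s\downarrow0}\rho(s)/s^2<\infty .
$$
This is automatic for $\delta>0$. If it fails, the proofs of the next two lemmas show that only constant functions admit the model.

For $\eps>0$ let $W(\eps)$ be the set of convex $w\in C^1[0,1]$ with $w(0)=w'(0)=0$ and
$$
V_w(t,s)\ge\rho(\eps(t-s))\qquad(0\le s\le t\le1).
$$
Define
$$
\Phi(\eps)=\sup_{0<u\le1}\frac{\rho(\eps u)}{u},\qquad
\Gamma(\eps)=\sup_{0<u\le1}\frac{\rho(\eps u)}{u^2},\qquad
\Omega(\eps)=\inf_{w\in W(\eps)}w(1).
$$

\begin{lemma}\label{basic}
\emph{(a)} $\max\{\Phi,\Gamma/2\}\le\Omega\le\Gamma$. In particular, these functions are positive for $\eps>\delta$ and vanish for $\eps\le\delta$.

\emph{(b)} $\Phi$ and $\Gamma$ are continuous. The ratios $\Phi(\eps)/\eps$, $\Omega(\eps)/\eps$ and $\Gamma(\eps)/\eps^2$ are non-decreasing.

\emph{(c)} If $\phi$ is convex, then $\Phi=\rho$. If $\phi(t)/t^2$ is non-decreasing, then $\Phi=\Omega=\Gamma=\rho$.
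\end{lemma}

\begin{proof}
(a) The function $\Gamma(\eps)t^2$ belongs to $W(\eps)$, so $\Omega\le\Gamma$. Let $w\in W(\eps)$, $u\in(0,1]$ and $a=\rho(\eps u)$. Since $uw(1)\ge w(u)\ge a$, we have $\Omega\ge\Phi$.

Write $1/u=k+z$ with an integer $k\ge1$ and $z\in[0,1)$. From $u(w'(s+u)-w'(s))\ge V_w(s+u,s)\ge a$ we get $w'(iu)\ge ia/u$ for $i\le k$. Hence $w((i+1)u)-w(iu)\ge(i+1)a$ for $i<k$, and
$$
w(1)\ge a\left(\frac{k(k+1)}2+kz\right)\ge\frac{a(k+z)^2}2=\frac{\rho(\eps u)}{2u^2}.
$$

(b) The ratios for $\Phi$ and $\Gamma$ are the suprema over $(0,\eps]$ of the continuous functions $\rho(s)/s$ and $\rho(s)/s^2$. If $w\in W(\eps)$ and $0<\lambda<1$, then $w(\lambda\,\cdot)\in W(\lambda\eps)$ and $w(\lambda)\le\lambda w(1)$. So $\Omega(\lambda\eps)\le\lambda\Omega(\eps)$.

(c) If $\phi(t)/t^i$ is non-decreasing, where $i=1$ or $2$, then so is $\rho(s)/s^i$. The corresponding suprema are attained at $u=1$, and (a) determines $\Omega$ in the second case.
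\end{proof}

The next lemma explains the roles of $\Phi$ and $\Omega$. The first bounds the divergence needed to decrease the model, and the second the divergence needed to decrease the function itself.

\begin{lemma}[Main Lemma]\label{mainlemma}
Let $F$ admit the $(\delta,\phi,V)$--model, and let $x,y\in Q$, $\eps>\delta$.

\emph{(a)} If $\psi(y,x)\le-\eps$, then $V(y,x)\ge\Phi(\eps)$. For $d=\frac12\|\cdot\|_2^2$ one even has $V(y,x)\ge\Gamma(\eps)$.

\emph{(b)} If $F(x)-F(y)>\eps$, then $V(y,x)>\Omega(\eps)$.
\end{lemma}

\begin{proof}
(a) For $u\in(0,1]$ convexity gives $\psi(x+u(y-x),x)\le-\eps u$. Therefore $\rho(\eps u)\le V(x+u(y-x),x)\le uV(y,x)$. In the Euclidean case the middle term equals $u^2V(y,x)$.

(b) By \eqref{model}, $F$ is lower semicontinuous. Being convex, it is continuous on segments. Choose $\lambda\in(0,1)$ such that $F(y')=F(x)-\eps$ at $y'=x+\lambda(y-x)$, and put
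$$
x_t=x+t(y'-x),\qquad \tau(t)=\frac{F(x)-F(x_t)}{\eps},\qquad D(t)=V(x_t,x).
$$
The function $\tau$ is concave, with $\tau(0)=0$, $\tau(1)=1$ and $\tau(1/\lambda)>1$. So the slopes of its chords on $[0,1]$ are bounded below by a positive constant, and $\tau$ is an increasing bijection of $[0,1]$.

The function $D$ is convex and $C^1$, with $D(0)=D'(0)=0$. Let $\mu$ be the finite atomless measure on $[0,1)$ with distribution function $D'$. For $0\le s\le t\le1$, \eqref{model} gives
\begin{equation}\label{segment}
\int_s^t(t-z)\,d\mu(z)=V(x_t,x_s)\ge\rho\bigl(\eps(\tau(t)-\tau(s))\bigr).
\end{equation}
Define
$$
w(v)=\int_0^1\max\{v-\tau(z),0\}\,\frac{1-z}{1-\tau(z)}\,d\mu(z).
$$
The fraction is bounded, $\tau$ is injective and $\mu$ has no atoms. Thus $w$ is convex and $C^1$, with $w(0)=w'(0)=0$ and $w(1)=D(1)$. By concavity of $\tau$,
$$
V_w(\tau(t),\tau(s))=\int_s^t\frac{\tau(t)-\tau(z)}{1-\tau(z)}(1-z)\,d\mu(z)\ge\int_s^t(t-z)\,d\mu(z).
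$$
Together with \eqref{segment}, this shows that $w\in W(\eps)$. Hence
$V(y,x)\ge D(1)/\lambda\ge\Omega(\eps)/\lambda>\Omega(\eps)$.
\end{proof}

Now let $f$ and $g$ admit models $\psi_f,\psi_g$ with parameters $(\delta,\phi_f)$ and $(\delta,\phi_g)$. An \emph{oracle call} at $x\in Q$ returns $f(x)$, $g(x)$, $\psi_f(\cdot,x)$ and $\psi_g(\cdot,x)$; the models are a part of the instance. A method knows $Q$, $d$ and all the parameters. It may use randomization and unlimited computation, and it returns one of the queried points.

Let $N^*$ be the least $N$ with the following property: for all $n$, $Q$ and $d$, some method with at most $N$ calls returns an $\eps$--solution of every instance with probability at least $1/2$. Allowing an unqueried output would lower $N^*$ by at most one.

For $p\in\{f,g\}$ and $\eps>\delta$, denote by $\Phi_p,\Omega_p$ the values $\Phi(\eps),\Omega(\eps)$ for $\phi_p$, and put
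$$
N_p=\max\left\{0,\left\lceil\frac{\Theta_0^2-\Omega_p}{\Phi_p}\right\rceil\right\}.
$$
For an integer $N\ge1$,
\begin{equation}\label{count}
N\le N_p\quad\Longleftrightarrow\quad (N-1)\Phi_p+\Omega_p<\Theta_0^2 .
\end{equation}

\begin{theorem}[Exact complexity]\label{main}
If $0<\eps\le\delta$, then $N^*=\infty$. If $\eps>\delta$, then
$$
1+\max\{N_f,N_g\}\le N^*\le1+N_f+N_g .
$$
If in addition $(\Phi_f-\Phi_g)(\Omega_f-\Omega_g)\ge0$, in particular if $\phi_f=\phi_g$, then
$$
N^*=1+\max\{N_f,N_g\}.
$$
\end{theorem}

The upper bounds are attained by a deterministic method. The lower bounds use linear models and hold for every fixed positive probability of success.

\begin{remark}[Comparison with the switching schemes of \cite{Titov}]
For $\phi_p(t)=t^2/(2M_p^2)$ and $M=\max\{M_f,M_g\}$, the theorem gives
$$
N^*=\left\lceil 2M^2\Theta_0^2/(\eps-\delta)^2\right\rceil,
$$
which is the iteration bound of Algorithm~3 in \cite{Titov}. (The analysis there also applies when the best productive point is returned instead of the average.)

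For a common convex $\phi$ and $\delta>0$, the bound \eqref{old} exceeds $N^*$ by less than $\Omega/\Phi\le\Gamma/\Phi\le\eps/\delta$. The last inequality holds because only $u>\delta/\eps$ contributes to the suprema.

For non-convex $\phi$ the difference can be infinite. If $\phi(t)=\sqrt t$ and $\delta>0$, then $\phi^*(h)=\infty$ for every step-size $h>0$ and the stopping rule of \cite{Titov} is never met, while $N^*<\infty$.
\end{remark}

\section{Switching Scheme with Bregman Projections}\label{s2}

We replace the fixed step by the Bregman projection onto a level set of the model. Such projections are classical \cite{Bregman}. For relatively Lipschitz functions with a known optimal value they are analyzed in \cite{Kunstner}. What makes Algorithm~\ref{alg} exactly optimal is the term $\Omega_p$ in its stopping rule.

\begin{algorithm}[htb]
\caption{Switching projections for the $(\delta,\phi,V)$--model.}\label{alg}
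\begin{algorithmic}[1]
\REQUIRE $\eps>\delta$, $\Theta_0$, $\Omega_f$, $\Omega_g$.
\STATE $x^0\in\argmin_{x\in Q}d(x)$, \ $S_0=0$.
\FOR{$k=0,1,\dots$}
\STATE Call the oracle at $x^k$.
\STATE Set $p=f$ if $g(x^k)\le\eps$ (productive step), and $p=g$ otherwise.
\STATE $G_k=\{y\in Q:\ \psi_p(y,x^k)\le-\eps\}$.
\STATE Stop if $G_k=\emptyset$ or $S_k+\Omega_p\ge\Theta_0^2$.
\STATE $x^{k+1}\in\argmin_{y\in G_k}V(y,x^k)$, \ $S_{k+1}=S_k+V(x^{k+1},x^k)$.
\ENDFOR
\ENSURE a productive point $x^k$ with the least value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Let $\eps>\delta$. Algorithm~\ref{alg} makes at most $N_f$ productive and at most $N_g$ non-productive projections, and returns an $\eps$--solution. If one index $p$ minimizes both $\Phi_p$ and $\Omega_p$, the total number of projections is at most $N_p$.
\end{theorem}

\begin{proof}
By Lemma~\ref{mainlemma}(a), a projection of type $p$ increases $S_k$ by at least $\Phi_p$. If the $N$-th projection of type $p$ is made at step $k$, then
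$$
(N-1)\Phi_p+\Omega_p\le S_k+\Omega_p<\Theta_0^2,
$$
so $N\le N_p$ by \eqref{count}. If $p$ minimizes both quantities, the same argument applies to the $N$-th projection of any type.

Let the algorithm stop at step $K$, and suppose that none of $x^0,\dots,x^K$ is an $\eps$--solution. Then at every step $k\le K$ the selected function satisfies $p(x^k)-p(x^*)>\eps$, so $x^*\in G_k$. For $k<K$ the optimality condition for the projection gives
\begin{multline*}
V(x^*,x^k)-V(x^*,x^{k+1})-V(x^{k+1},x^k)\\
=\langle\nabla d(x^{k+1})-\nabla d(x^k),x^*-x^{k+1}\rangle\ge0 .
\end{multline*}
Also $V(x^*,x^0)\le d(x^*)-d(x^0)\le\Theta_0^2$. Summing and applying Lemma~\ref{mainlemma}(b) at step $K$, we obtain
$$
\Theta_0^2-S_K\ge V(x^*,x^K)>\Omega_p .
$$
So neither stopping condition holds, a contradiction. Hence some $x^k$ is an $\eps$--solution. It is productive, and the best productive point is an $\eps$--solution too.
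\end{proof}

The number of calls exceeds the number of projections by one. This proves the upper bounds in Theorem~\ref{main}.

\begin{remark}
With $0$ in place of $\Omega_p$, the algorithm uses neither $\delta$ nor $\phi_f,\phi_g$. By the same proof it returns an $\eps$--solution after at most $1+\lceil\Theta_0^2/\min\{\Phi_f,\Phi_g\}\rceil$ calls. For adaptation by backtracking see \cite{Adaptive}.
\end{remark}

\section{Lower Bound for Randomized Methods}\label{s3}

Fix $\delta$, $\phi$ and $\eps>0$. We first construct the hard functions, and then a reference function with a small range for which all of them admit the model.

Take an integer $N\ge1$, numbers $\gamma>0$ and $\beta\in(0,1)$, and a prime $B$. Put
$$
r=\eps+\gamma,\qquad R=\eps+2\gamma,\qquad
\kappa=\frac{2RN}{\beta B},\qquad \sigma=\frac{3RN^2}{\beta\gamma B}.
$$
We require $B$ to be so large that $\sigma\le1$. Then $B>N$, $N/B\le\sigma$ and $N\kappa\le\gamma$.

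Let $\theta$ range over the polynomials of degree less than $N$ over the field $\mathbb Z_B$. Let $v_\theta\in\mathbb R^{B\times B}$ be the matrix with ones at the positions $(i,\theta(i))$, $i\in\mathbb Z_B$, and zeros elsewhere. Let $Q$ be the convex hull of these matrices. Every row of every $x\in Q$ is a probability vector. Define
\begin{align*}
L_\theta(x)&=\frac1B\sum_{i\in\mathbb Z_B}x_{i,\theta(i)},\\
\ell_j(x)&=r+(N-j)\kappa-R\,x_{j,\theta(j)}\qquad(1\le j<N),\\
\ell_N(x)&=r\bigl(1-L_\theta(x)\bigr),\\
F_\theta(x)&=\max_{1\le j\le N}\ell_j(x).
\end{align*}
The oracle returns $F_\theta(x)$ and $\psi(y,x)=\ell_j(y)-\ell_j(x)$, where $j$ is the least index with $\ell_j(x)=F_\theta(x)$.

\begin{lemma}\label{hard}
\emph{(a)} $0\le F_\theta\le R$ on $Q$, and $F_\theta(v_\theta)=0$.

\emph{(b)} $L_\theta(v_{\theta'})\le\sigma$ for $\theta'\ne\theta$. If $x\in Q$, $j<N$ and $\ell_j(x)=F_\theta(x)$, then $x_{j,\theta(j)}\le\sigma$.

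\emph{(c)} Let $\theta$ be uniformly random, and let $x^1,\dots,x^N\in Q$ be the first $N$ queries of any method. With probability at least $1-\beta$ we have $F_\theta(x^k)>\eps$ for all $k\le N$.
\end{lemma}

\begin{proof}
(a) On $Q$ we have $\ell_N\ge0$ and $\ell_j\le r+N\kappa\le R$ for all $j$. Also $\ell_N(v_\theta)=0$, and $\ell_j(v_\theta)\le r+N\kappa-R\le0$ for $j<N$.

(b) Distinct polynomials agree at fewer than $N$ points, so $L_\theta(v_{\theta'})\le N/B\le\sigma$. Consequently the affine inequality
$$
L_\theta(x)\le x_{j,\theta(j)}+N/B
$$
holds at every vertex of $Q$, and hence on $Q$. If $\ell_j(x)\ge\ell_N(x)$, then $Rx_{j,\theta(j)}\le N\kappa+rL_\theta(x)$. Thus $\gamma x_{j,\theta(j)}\le N\kappa+rN/B\le\gamma\sigma$.

(c) Fix the random seed of the method. Extend the method arbitrarily, with queries in $Q$, to histories on which it is undefined. Let $z^1,\dots,z^N$ be its queries when the $k$-th query is answered according to the truncated function $\max_{j\le k}\ell_j$. Then $z^k$ depends only on $\theta(1),\dots,\theta(k-1)$.

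The values of $\theta$ at any $N$ distinct points are independent and uniform. So $\mathbb E\,z^k_{k,\theta(k)}=1/B$ for $k<N$. By Markov's inequality, the event
$$
\mathcal E=\bigl\{Rz^k_{k,\theta(k)}<\kappa\ \text{ for all }k<N\bigr\}
$$
fails with probability at most $NR/(\kappa B)=\beta/2$. On $\mathcal E$,
\begin{equation}\label{strict}
\ell_k(z^k)>r+(N-k-1)\kappa\ge\ell_j(z^k)\qquad(k<j\le N).
\end{equation}
Hence the first $N-1$ truncated answers are the true ones. By induction $x^k=z^k$ for all $k\le N$, and $F_\theta(x^k)>r>\eps$ for $k<N$.

For $i\notin\{1,\dots,N-1\}$ the value $\theta(i)$ is independent of $z^N$. Therefore $\mathbb E\,L_\theta(z^N)\le(N-1)/B+1/B=N/B$. The inequality $F_\theta(z^N)\le\eps$ requires $L_\theta(z^N)\ge\gamma/r$, which has probability at most $rN/(\gamma B)\le\beta/3$.
\end{proof}

By Lemma~\ref{hard}(b), every $F_\theta$ admits the $(\delta,\phi,V)$--model as soon as, for all $x,y\in Q$,
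\begin{align}
V(y,x)&\ge\rho\bigl(R(y_{j,a}-x_{j,a})\bigr)&&\text{if }1\le j<N\text{ and }x_{j,a}\le\sigma,\label{c1}\\
V(y,x)&\ge\rho\bigl(r(L_\theta(y)-L_\theta(x))\bigr)&&\text{for all }\theta.\label{c2}
\end{align}
Condition \eqref{c1} concerns only coordinates that are close to zero. This is why each of the first $N-1$ pieces will cost only about $\Phi(\eps)$.

\begin{lemma}\label{huber}
Let $b>0$ and $\Lambda=\Phi(R)+2b\Gamma(R)$. Let $H\in C^1[0,1]$ be convex, and let $s\in[0,1]$ satisfy
$$
H'(s+v)-H'(s)\ge\Lambda\min\{v/b,1\}\qquad(0\le v\le1-s).
$$
Then $V_H(t,s)\ge\rho(R(t-s))$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
We may assume that $u=t-s>0$. The integral $\int_0^u\min\{v/b,1\}\,dv$ equals $u^2/(2b)$ for $u\le b$ and $u-b/2$ for $u\ge b$. In both cases it is at least $u^2/(u+2b)$, so $V_H(t,s)\ge\Lambda u^2/(u+2b)$. On the other hand, $\rho(Ru)\le u\Phi(R)$ and $\rho(Ru)\le u^2\Gamma(R)$ give $(u+2b)\rho(Ru)\le\Lambda u^2$.
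\end{proof}

Condition \eqref{c2} involves $B^N$ functionals $L_\theta$. To pay $\Omega(\eps)$ only once, we replace an almost optimal element of $W(\eps)$ by the sum of a quadratic and a function that vanishes near zero.

\begin{lemma}\label{leaf}
For every $\zeta>0$ there are $A>0$, $\eta>0$ and a convex non-decreasing $U\in C^1(\mathbb R)$, vanishing on $(-\infty,\eta]$, such that $A+U(1)\le\Omega(\eps)+\zeta$ and
\begin{equation}\label{leafineq}
A(t-s)^2+V_U(t,s)\ge\rho\bigl((\eps+\eta)(t-s)\bigr)\qquad(s,t\in[0,1]).
\end{equation}
\end{lemma}

This approximation lemma is proved in Appendix A.

\begin{theorem}\label{lower}
Let $\eps,\zeta>0$, $N\ge1$ and $\beta\in(0,1)$. One can choose $\gamma$, $B$ and a convex $C^1$ function $d$, independent of $\theta$, so that every $F_\theta$ admits the $(\delta,\phi,V)$--model and
$$
0\le d\le(N-1)\Phi(\eps)+\Omega(\eps)+N\zeta\quad\text{on }Q .
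$$
The dimension $B^2$ is at most $CN^4/\beta^2$, where $C$ depends only on $\delta,\phi,\eps,\zeta$.
\end{theorem}

\begin{proof}
Take $A,\eta,U$ from Lemma~\ref{leaf}. Since $\Phi$ is continuous, for all sufficiently small $\gamma\le\eta$ and $b>0$ we have
$$
\Lambda=\Phi(R)+2b\Gamma(R)<\Phi(\eps)+\zeta .
$$
Fix such $\gamma$ and $b$, and then $0<\sigma_0\le\min\{\eta,1\}$ with $\Lambda(1+\sigma_0/b)\le\Phi(\eps)+\zeta$. By Bertrand's postulate there is a prime $B$ with $\sigma_0/2\le\sigma\le\sigma_0$. This gives the bound on the dimension.

Define $H$ by $H(0)=0$ and $H'(t)=\frac\Lambda b\min\{t,b+\sigma\}$. It satisfies the assumption of Lemma~\ref{huber} at every $s\in[0,\sigma]$, and $H(1)\le\Phi(\eps)+\zeta$. Put
$$
d(x)=\sum_{j=1}^{N-1}\sum_{a\in\mathbb Z_B}H(x_{j,a})+\frac AB\|x\|_2^2+\sum_\theta U(L_\theta(x)),
$$
where $\|x\|_2^2$ is the sum of the squared entries. The divergence $V$ is the sum of the non-negative divergences of the terms. So \eqref{c1} follows from Lemma~\ref{huber}. By the Cauchy--Schwarz inequality,
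\begin{equation}\label{cs}
\|y-x\|_2^2/B\ge(L_\theta(y)-L_\theta(x))^2 .
\end{equation}
Hence \eqref{c2} follows from \eqref{leafineq} and $r\le\eps+\eta$.

The function $d$ is non-negative and attains its maximum on $Q$ at a vertex. For $\theta'\neq\theta$ we have $U(L_{\theta'}(v_\theta))=0$, because $L_{\theta'}(v_\theta)\le\sigma\le\eta$. Therefore
$$
d(v_\theta)=(N-1)H(1)+A+U(1)\le(N-1)\Phi(\eps)+\Omega(\eps)+N\zeta. \qedhere
$$
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}]
Let $p\in\{f,g\}$, and let $N\ge1$ satisfy $(N-1)\Phi_p+\Omega_p<\Theta_0^2$. Apply Theorem~\ref{lower} to $\phi_p$, with $\zeta$ so small that $d\le\Theta_0^2$ on $Q$. Let the function $p$ be $F_\theta$ and let the other function be zero. Then $v_\theta$ solves \eqref{problem}, and $x$ is an $\eps$--solution exactly when $F_\theta(x)\le\eps$.

By Lemma~\ref{hard}(c), any method with $N$ calls succeeds with probability at most $\beta$ for some $\theta$. So $N^*\ge N+1$. For $\eps>\delta$ it remains to use \eqref{count} and the trivial bound $N^*\ge1$. For $\eps\le\delta$ we have $\Phi_p=\Omega_p=0$, so every $N$ is admissible.
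\end{proof}

\begin{remark}[Stronger oracles]
The first inequality in \eqref{strict} is strict, so $F_\theta$ coincides with its truncation near the query. Thus the lower bound holds even if a call reveals the germ of the function at the queried point. It also bounds the number of rounds of a method with $P$ parallel calls per round, since the union bound only replaces $\beta$ by $P\beta$.
\end{remark}

The objective and the constraint can also be made hard at the same time.

\begin{theorem}\label{both}
Let $f$ and $g$ have separate oracles, and allow any output in $Q$. Let $\eps>\delta$ and $\beta\in(0,1)$, and let integers $K_f,K_g\ge1$ satisfy
\begin{equation}\label{frontier}
\sum_{p\in\{f,g\}}\bigl((K_p-1)\Phi_p+\Omega_p\bigr)<\Theta_0^2 .
\end{equation}
There are $Q$, $d$ and a distribution of problems \eqref{problem} with the following property. For any method, the probability that it returns an $\eps$--solution having called the oracle of $p$ fewer than $K_p$ times, for some $p\in\{f,g\}$, is at most $2\beta$.
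\end{theorem}

\begin{proof}
Apply Theorem~\ref{lower} to $(\phi_f,K_f)$ and $(\phi_g,K_g)$ with a small $\zeta$. Take the product of the two sets and the sum of the two reference functions, which is at most $\Theta_0^2$. Let $f$ and $g$ be the hard functions of the respective factors, with independent polynomials. For each $p$, condition on the other polynomial and regard the output as one more query to $p$. Lemma~\ref{hard}(c) bounds the corresponding probability by $\beta$.
\end{proof}

In the relatively Lipschitz case \eqref{frontier} becomes
$$
\frac{K_f}{M_f^2}+\frac{K_g}{M_g^2}<\frac{2\Theta_0^2}{(\eps-\delta)^2}.
$$
This is precisely the negation of the stopping rule of Algorithm~3 in \cite{Titov} after $K_f$ productive and $K_g$ non-productive steps.

\section{The Case of Euclidean and Entropy Reference Functions}\label{s4}

Define $N^*_{\rm Euc}$ in the same way as $N^*$, but only for $d=\frac12\|\cdot\|_2^2$.

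\begin{theorem}\label{euc}
If $\phi_f=\phi_g=\phi$ and $\eps>\delta$, then $N^*_{\rm Euc}=\lceil\Theta_0^2/\Gamma(\eps)\rceil$.
\end{theorem}

\begin{proof}
By Lemma~\ref{mainlemma}(a) and Lemma~\ref{basic}(b), in the Euclidean case both statements of Lemma~\ref{mainlemma} hold with $\Gamma(\eps)$ in place of $\Phi(\eps)$ and $\Omega(\eps)$. Run Algorithm~\ref{alg} with $\Gamma(\eps)$ in place of $\Omega_p$. By the proof of Theorem~\ref{upper}, it returns an $\eps$--solution after $K$ projections with $K\Gamma(\eps)<\Theta_0^2$. This is the upper bound.

Conversely, let $N\ge1$ and $N\Gamma(\eps)<\Theta_0^2$. Choose $\gamma$ with $N\Gamma(R)\le\Theta_0^2$, and equip the set $Q$ of Section~\ref{s3} with
$$
d(x)=\Gamma(R)\Bigl(\sum_{j=1}^{N-1}\sum_a x_{j,a}^2+\frac1B\|x\|_2^2\Bigr).
$$
Conditions \eqref{c1} and \eqref{c2} follow from \eqref{cs} and the definition of $\Gamma$. Also $d\le N\Gamma(R)$ on $Q$. Rescaling the coordinates turns $d$ into $\frac12\|\cdot\|_2^2$. Lemma~\ref{hard}(c) now gives $N^*_{\rm Euc}\ge N+1$.
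\end{proof}

\begin{remark}[Linear $\phi$]\label{linear}
Let $\phi(t)=t$ and $\eps\ge2\delta>0$. Then
$$
\Phi(\eps)=\eps-\delta,\qquad\Gamma(\eps)=\frac{\eps^2}{4\delta},\qquad
\frac{\eps^2}{8\delta}\le\Omega(\eps)\le\frac{\eps^2}{4\delta}.
$$
If $\Theta_0^2=\Omega(\eps)$, the starting point is an $\eps$--solution for every reference function. If $\Theta_0^2=2\Omega(\eps)$, two calls suffice in the Euclidean case, but $N^*>\eps/(8\delta)$.
\end{remark}

This gap does not require a specially designed reference function. Define $N^*_{\rm Ent}$ by allowing only polytopes $Q$ in the relative interior of a probability simplex, with $d(z)=\lambda\sum_i z_i\ln z_i+\mathrm{const}$ and arbitrary $\lambda>0$.

\begin{theorem}\label{ent}
Fix $\phi_f=\phi_g=\phi$ and $\eps>\delta$. Then, as $\Theta_0\to\infty$,
$$
N^*_{\rm Ent}=(1+o(1))\frac{\Theta_0^2}{\Phi(\eps)} .
$$
\end{theorem}

The proof uses the same functions $F_\theta$ and can be found in Appendix B.

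\section{Minimax Regret in the Online Problem}\label{s5}

Consider the online problem of \cite{Titov} with $g\equiv0$. The losses $f_1,\dots,f_N$ are fixed in advance and admit the $(\delta,\phi,V)$--model. In round $i$ the method chooses $x^i\in Q$. Under \emph{model feedback} it then receives $f_i(x^i)$ and $\psi_{f_i}(\cdot,x^i)$. Under \emph{full information} it receives the function $f_i$. The regret is
$$
\sum_{i=1}^Nf_i(x^i)-\min_{x\in Q,\ d(x)\le\Theta_0^2}\ \sum_{i=1}^Nf_i(x),
$$
where the set of comparison points is assumed to be non-empty. Let $\mathcal R_{\rm mod}$ and $\mathcal R_{\rm full}$ be the corresponding minimax expected regrets, in the worst case over $n$, $Q$ and $d$. Put
\begin{align*}
e_1&=\sup\{\eps>0:\ (N-1)\Phi(\eps)+\Omega(\eps)<\Theta_0^2\},\\
e_2&=\sup\{\eps>0:\ N\Omega(\eps)<\Theta_0^2\}.
\end{align*}

\begin{theorem}\label{online}
For every $N\ge1$,
$$
Ne_1\le\mathcal R_{\rm mod}\le3Ne_1,\qquad Ne_2\le\mathcal R_{\rm full}\le2Ne_2 .
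$$
The lower bounds hold with linear models.
\end{theorem}

Appendix C contains the proof. With full information the larger quantity $\Omega$ is gained in every round, whereas with subgradients it is gained only once.

For example, take $\phi(t)=t$, $\delta=1/N$ and $\Theta_0^2=N$. Since $\Phi(\eps)\le\eps$ and $\Omega(\eps)\le N\eps^2/4$, we have $e_1\ge4/5$. Remark~\ref{linear} gives $e_2\le\sqrt{8/N}$. Hence
$$
\mathcal R_{\rm mod}\ge\tfrac45N,\qquad\mathcal R_{\rm full}\le6\sqrt N .
$$
In the relatively Lipschitz case, by contrast, $\Phi=\Omega$ and $e_1=e_2$.

\section*{Conclusion}

Two numbers determine the dimension-free complexity of problems with a common $(\delta,\phi,V)$--model. Each projection reduces the divergence to the solution by at least $\Phi(\eps)$, and a point within divergence $\Omega(\eps)$ is already an $\eps$--solution. In the worst case no method improves on this count. For convex $\phi$ and $\delta>0$, the estimate of \cite{Titov} can therefore be lowered only by an amount that is bounded independently of $\Theta_0$. A better dependence on $\Theta_0$ requires assumptions on $d$, and Theorem~\ref{ent} shows that they must exclude multiples of the entropy. We have not found the smallest dimension in which the lower bound holds, or the exact value of $N^*$ when $\Phi_p$ and $\Omega_p$ are minimized by different indices.

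\section*{Appendix A. The proof of Lemma \ref{leaf}}

Take $w\in W(\eps)$ with $w(1)\le\Omega(\eps)+\zeta/2$. The monotone function $w'$ is differentiable at almost every $s$. At such a point $V_w(s+u,s)=\frac12w''(s)u^2+o(u^2)$, and hence $w''(s)\ge2c_0\eps^2$. Since $w'(t)-w'(s)\ge\int_s^tw''$ for $s\le t$, the function
$$
w_1(t)=w(t)-c_0\eps^2t^2
$$
is convex. It is non-decreasing, because $w_1(0)=w_1'(0)=0$. Extend it by zero to the left of $0$ and by its tangent line to the right of $1$. Put
$$
A=c_0\eps^2+\zeta/2,\qquad U(t)=w_1(t-\eta).
$$
For every $\eta>0$ we have $A+U(1)\le w(1)+\zeta/2\le\Omega(\eps)+\zeta$.

It remains to check \eqref{leafineq}, which is trivial for $t\le s$. Choose $\eta_0>0$ with $c_0(\eps+\eta_0)^2<A$. By the definition of $c_0$, there is $u_0\in(0,1)$ such that $\rho((\eps+\eta_0)u)\le Au^2$ for $0\le u\le u_0$. This proves \eqref{leafineq} when $\eta\le\eta_0$ and $t-s\le u_0$.

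On the compact set $\{(s,t)\in[0,1]^2:\ t-s\ge u_0\}$, the difference between the two sides of \eqref{leafineq} at $\eta=0$ is
$$
\tfrac\zeta2(t-s)^2+V_w(t,s)-\rho(\eps(t-s))\ge\tfrac\zeta2u_0^2 .
$$
The difference is jointly continuous in $(\eta,s,t)$. So it remains non-negative on this set for all sufficiently small $\eta>0$. \qed

\section*{Appendix B. The proof of Theorem \ref{ent}}

The upper bound follows from Theorem~\ref{main}. For the lower bound fix $\zeta>0$, an integer $m\ge3$ and $\beta=1/4$. Choose $\gamma,b>0$ with $\Lambda=\Phi(R)+2b\Gamma(R)\le\Phi(\eps)+\zeta$. For large $N$ apply the construction of Section~\ref{s3} with a prime $B\in[N^m,2N^m]$. Then $\sigma$ is of order $N^{2-m}$, and $1/B\le\sigma\le1$.

Let $\chi(t)=(t+1/B)\ln(1+Bt)-t$. On $[0,1]$ we have
$$
\chi'(t)=\ln(1+Bt),\qquad\chi''(t)\ge\tfrac12,\qquad0=\chi(0)\le\chi(t)\le\ln(1+B).
$$
Put $\nu=\Lambda/\ln(1+b/(2\sigma))$ and
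$$
d(x)=\sum_{i\in\mathbb Z_B}\lambda_i\sum_{a\in\mathbb Z_B}\chi(x_{i,a}),\qquad
\lambda_i=\begin{cases}4\Gamma(R)/B+\nu,&1\le i<N,\\ 4\Gamma(R)/B,&\text{otherwise.}\end{cases}
$$
For $0\le s\le\sigma$ and $v\ge0$, the concavity of the logarithm gives
$$
\nu\bigl(\chi'(s+v)-\chi'(s)\bigr)\ge\nu\ln\Bigl(1+\frac v{2\sigma}\Bigr)\ge\Lambda\min\{v/b,1\}.
$$
So \eqref{c1} follows from Lemma~\ref{huber}. Further, $V(y,x)\ge\Gamma(R)\|y-x\|_2^2/B$, which together with \eqref{cs} gives \eqref{c2}. Evaluating $d$ at the vertices, we find that on $Q$
$$
0\le d\le(N\nu+4\Gamma(R))\ln(1+B)=N\Bigl(\frac{m\Lambda}{m-2}+o(1)\Bigr),\qquad N\to\infty .
$$

Let $\lambda=2\sum_i\lambda_i$. The invertible affine map $z_{i,a}=\lambda_i(x_{i,a}+1/B)/\lambda$ sends $Q$ into the relative interior of the probability simplex. Since every row of $x$ sums to one, $\lambda\sum_{i,a}z_{i,a}\ln z_{i,a}$ differs from $d(x)$ by a constant on $Q$.

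For large $\Theta_0$ take
$$
N=\left\lfloor\frac{m-2}m\cdot\frac{\Theta_0^2}{\Phi(\eps)+2\zeta}\right\rfloor .
$$
Then $d\le\Theta_0^2$ on $Q$, and Lemma~\ref{hard}(c) gives $N^*_{\rm Ent}>N$. Since $m$ and $\zeta$ are arbitrary, the theorem follows. \qed

\section*{Appendix C. The proof of Theorem \ref{online}}

\emph{Upper bounds.} Let $x^*$ be the best comparison point and $x^1\in\argmin_Qd$, so that $V(x^*,x^1)\le\Theta_0^2$. Consider the Mirror Descent step
$$
x^{i+1}\in\argmin_{y\in Q}\{h\psi_i(y)+V(y,x^i)\}.
$$
Under model feedback we take $\psi_i=\psi_{f_i}(\cdot,x^i)$. Under full information we take $\psi_i=f_i-f_i(x^i)$, which is the implicit update \cite{KB}. In both cases $\psi_i$ is convex and lower semicontinuous, and the optimality condition gives
\begin{multline*}
h\bigl(f_i(x^i)-f_i(x^*)\bigr)\le-h\psi_i(x^*)\\
\le V(x^*,x^i)-V(x^*,x^{i+1})+\bigl[ha_i-V(x^{i+1},x^i)\bigr],
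\end{multline*}
where $a_i=-\psi_i(x^{i+1})$.

Fix $\eps>\delta$. Take $h=\Phi(\eps)/\eps$ in the first case and $h=\Omega(\eps)/\eps$ in the second. If $a_i\le\eps$, the bracket is at most $h\eps$. If $a_i>\eps$, Lemmas~\ref{mainlemma} and~\ref{basic}(b) give $V(x^{i+1},x^i)\ge ha$ for every $a\in(\eps,a_i)$, so the bracket is non-positive. Summing over $i$, we obtain
\begin{equation}\label{reg}
\mathcal R_{\rm mod}\le N\eps+\frac{\eps\Theta_0^2}{\Phi(\eps)},\qquad
\mathcal R_{\rm full}\le N\eps+\frac{\eps\Theta_0^2}{\Omega(\eps)} .
\end{equation}

Note that $e_1,e_2\ge\delta$. For $\eps>e_2$ we have $N\Omega(\eps)\ge\Theta_0^2$, so $\mathcal R_{\rm full}\le2N\eps$. For $\eps>e_1$, either $N\Phi(\eps)\ge\Theta_0^2/2$ or $\Omega(\eps)\ge\Theta_0^2/2$. In the first case \eqref{reg} gives $\mathcal R_{\rm mod}\le3N\eps$. In the second case $\Omega(2\eps)\ge\Theta_0^2\ge V(x^*,x^1)$. Then Lemma~\ref{mainlemma}(b) shows that playing $x^1$ in every round has regret at most $2N\eps$. It remains to let $\eps$ decrease to $e_2$ and $e_1$ respectively.

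\emph{Lower bounds.} Let $0<\eps<e_1$. Apply Theorem~\ref{lower} with $\zeta$ so small that $d\le\Theta_0^2$, and take $f_1=\dots=f_N=F_\theta$ with a uniformly random $\theta$. The losses are non-negative and vanish at $v_\theta$. By Lemma~\ref{hard}(c), the expected regret under model feedback is at least $(1-\beta)N\eps$.

Let $0<\eps<e_2$. Apply Theorem~\ref{lower} with $1$ in place of $N$, and with $\zeta$ so small that its reference function is at most $\Theta_0^2/N$. Take the product of $N$ copies of the set and the sum of their reference functions. Let $f_i$ be the function $F_{\theta_i}$ of the $i$-th factor, where $\theta_1,\dots,\theta_N$ are independent and uniform. These losses admit the model, are non-negative, and vanish at $(v_{\theta_1},\dots,v_{\theta_N})$. Even under full information $x^i$ is independent of $\theta_i$. So Lemma~\ref{hard}(c) gives $\mathbb Ef_i(x^i)\ge(1-\beta)\eps$, and the expected regret is at least $(1-\beta)N\eps$.

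Letting $\beta\to0$, and $\eps$ increase to $e_1$ and $e_2$ respectively, completes the proof. \qed

\end{document}
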